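\documentclass[aps,pra,11pt,onecolumn,nofootinbib,tightenlines]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ireg}{\mathcal{I}^{\mathrm{reg}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
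\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Strong Converse Exponent of Quantum Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the exact exponential decay rate of the worst-case fidelity when one finite-dimensional quantum channel is simulated by too few uses of another, with free entanglement. The rate has a single-letter formula in the sandwiched R\'enyi informations of the two channels, at the orders $\alpha\in[1/2,1]$ and $\alpha/(2\alpha-1)$. For a noiseless resource it is the strong converse exponent of the quantum reverse Shannon theorem. We also find the exponent for quantum broadcast channels with any number of receivers, when each receiver has a separate noisy link and separate entanglement with the sender, and the receivers share nothing with each other. This formula has one R\'enyi parameter per receiver and is regularized. The regularization disappears when the parameters sum to at most one, and an example with three receivers shows that it cannot always be dropped.
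\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In channel simulation, a sender and a receiver must reproduce $n$ parallel uses of a quantum channel $\cN$ from $\lfloor nr\rfloor$ uses of another channel $\cM$. The simulation has to work on every input, including inputs entangled across the $n$ uses and with an inaccessible reference. When entanglement is free, the entanglement-assisted coding theorem~\cite{BSST} and the quantum reverse Shannon theorem~\cite{BDHSW,BCR} place the threshold at $rI(\cM)=I(\cN)$, where $I$ is the mutual information of a channel. We measure performance by the worst-case squared fidelity and write $F_n$ for its optimal value.

Above the threshold, and for noiseless $\cM$, Li and Yao found the error exponent up to a critical rate~\cite{LYsim}. Below the threshold, $F_n$ decays exponentially, and the decay rate is the \emph{strong converse exponent}. It is known for classical and classical-quantum channels, by work of Li, Li, and Yu~\cite{LLY} and of Oufkir, Yao, and Berta~\cite{OYBsim,OYB}. Two kinds of fully quantum results are also available. Li and Yao found the exponent for sending classical messages over a quantum channel with free entanglement~\cite{LYcode}. For a fixed independent and identically distributed (i.i.d.) source, Berta, Cheng, Rubboli, and Tomamichel found the exponent of state merging~\cite{BCRT}, and Ref.~\cite{Split} found that of state splitting. To our knowledge, the exponent was not known for a general target channel with quantum input, even when $\cM$ is noiseless. We prove that, for all finite-dimensional $\cN$ and $\cM$,
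\begin{align}
 \lim_{n\to\infty}-\frac1n\log F_n
 =\max_{\alpha\in[1/2,1]}\frac{1-\alpha}{\alpha}
 \left[\widetilde I_\alpha(\cN)-r\,\widetilde I_{\frac{\alpha}{2\alpha-1}}(\cM)\right],
 \label{eq:intro}
\end{align}
where $\widetilde I_\alpha$ is the sandwiched R\'enyi information defined in \eqref{eq:channel-information}. This is the fully quantum form of the interconversion formula of Ref.~\cite{OYB}.

The difficulty lies in achievability; the converse half of \eqref{eq:intro} can also be obtained by known R\'enyi-entropy methods~\cite{LWD,GW,OYB}. When the input is classical, the sender can read off its type and choose a code for that type. For quantum inputs the usual substitute is the post-selection technique~\cite{CKR}, which bounds the worst-case error by a polynomial multiple of the error on one fixed input. Such a bound says nothing once the error is close to one.

Our starting point is a feature of the state-merging exponent of Ref.~\cite{BCRT}. That exponent is governed by the $\alpha$-$z$ divergence at $z=\alpha/2$, which can be written as
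\begin{align}
 D_{\alpha,\alpha/2}(\rho\|\sigma)=\frac{\alpha}{\alpha-1}\log\norm{\sigma^{\frac{1-\alpha}{\alpha}}\rho}_\alpha .
\end{align}
The state enters the norm linearly, because the actual and the ideal purification each carry a square root of the reference marginal. For a channel, this marginal is the variable over which the worst case is taken. The overlap between a simulation and its target is therefore the expectation value of one operator on the input space. A minimax argument and a filter applied by the sender turn this operator into a multiple of the identity. The resulting equality is stable under tensor products and covers all entangled inputs at once.

The equality resolves the identity into terms with different communication costs, weighted according to one R\'enyi order. No single order need suit every input. We therefore build a tree of such resolutions, in which the order for each block is chosen from the costs of the earlier blocks by a no-regret rule from online optimization~\cite{Zinkevich,DSST}. Every branch of the tree meets the exponent in \eqref{eq:intro}, and every input is served by some branch. Changing the R\'enyi order from block to block has a classical precedent in Augustin's approach to the sphere-packing bound with feedback~\cite{Nakiboglu}.

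We carry out the argument for broadcast channels with $k$ receivers, whose first-order rate region was found by Cheng, Gao, and Berta~\cite{CGB}. Here one vector must satisfy $2^k$ marginal constraints at once, and simultaneous smoothing is false in general~\cite{Collins}. We use a nested Schatten norm, of the kind introduced by Pisier~\cite{PisierLp}, that involves only a chain of $k+1$ marginals. Its optimal dual vector turns out to be a matrix product state that controls all $2^k$ of them. For $k=1$ the norm has the club-sandwiched form of Refs.~\cite{RGT,BCRT}. Table~\ref{tab:comparison} compares the settings.

\begin{table}[h]
\caption{Exact strong converse exponents for the fidelity or the success probability, and the R\'enyi quantities that govern them.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task} & \textbf{Quantity} & \textbf{Reference}\\
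\midrule
Merging or splitting an i.i.d.\ state & club-sandwiched & \cite{BCRT,Split}\\
Sending bits over a quantum channel & sandwiched, order $\geq1$ & \cite{LYcode}\\
Converting classical-quantum channels & sandwiched, two orders & \cite{OYB}\\
Converting quantum channels & sandwiched, two orders & Theorem~\ref{thm:main}\\
Simulating a quantum broadcast channel & nested, regularized & Theorem~\ref{thm:broadcast}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:preliminaries} defines the information quantities and lists the known results that we use. Section~\ref{sec:task} describes the task and states the two theorems. Sections~\ref{sec:converse} and~\ref{sec:achievability} contain the converse and the achievability proof, and Section~\ref{sec:conclusion} relates the result to partial smoothing. Appendix~\ref{app:single-letter} derives the single-letter formulas.

\section{Entropic quantities and preliminaries}
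\label{sec:preliminaries}

\subsection{Notation}

We work in finite dimensions and take logarithms to base $2$. Real and complex powers of a positive operator are taken on its support. We write $\norm{\cdot}_p$ for Schatten norms, $\norm{\cdot}$ for the Euclidean norm, and $w_X$ for the marginal of $|w\rangle\langle w|$ on $X$. The symbol $\poly(n)$ denotes a quantity bounded by a polynomial in $n$ that depends only on the single-copy systems.

The squared fidelity of positive operators is $F(\rho,\tau):=\norm{\sqrt\rho\sqrt\tau}_1^2$. As a function of $\tau$, it is monotone and homogeneous of degree one, and its square root is subadditive.

Let $R$ be a copy of the input system $A$. For a state $\rho$ on $R$, put $|\psi^\rho\rangle:=\rho_R^{1/2}\sum_a|a\rangle_R|a\rangle_A$. A completely positive map $\cW$ with unnormalized Choi operator $J$ satisfies $\cW(\psi^\rho)=\rho_R^{1/2}J\rho_R^{1/2}$. We write $\cW\leq\cW'$ if $\cW'-\cW$ is completely positive, and $\cR_\tau$ for the constant channel with output $\tau$. A \emph{subchannel} is a completely positive, trace-nonincreasing map.

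The target is a channel $\cN:A\to B$ with $B=B_1\cdots B_k$. We fix a vector $v\in RBE$ that purifies its Choi operator, so that $\rho_R^{1/2}v$ purifies $\cN(\psi^\rho)$. For $S\subseteq[k]:=\{1,\ldots,k\}$, let $\one_S$ be the indicator vector of $S$, let $B_S:=\bigotimes_{i\in S}B_i$, and let $c_S:=\sum_{i\in S}c_i$ for $c\in\mathbb R^k$. The letter $\sigma$ denotes a tuple of faithful states $\sigma_i$ on $B_i$, with
\begin{align}
 \sigma_S:=\bigotimes_{i\in S}\sigma_i,
 \qquad
 \sigma^{z}:=\bigotimes_{i=1}^k\sigma_i^{z_i}\quad(z\in\mathbb C^k).
\end{align}
A vector $w\in RBE$ can be read as a matrix with row space $RB_S$ and column space $B_{S^c}E$. We denote its operator norm by $\norm{w}_S$, so that $\norm{w}_S^2=\norm{w_{RB_S}}_\infty$. We say that $w$ \emph{has cost} $c\in\mathbb R^k$ if, for some $\sigma$,
\begin{align}
 w_{RB_S}\leq2^{c_S}I_R\otimes\sigma_S
 \qquad\text{for all }S\subseteq[k].
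 \label{eq:cost}
\end{align}
Equivalently, $\lVert\sigma_S^{-1/2}w\rVert_S\leq2^{c_S/2}$ for all $S$. Costs add under tensor products. The case $S=\emptyset$ reads $w_R\leq I_R$ and is the marginal constraint of partial smoothing~\cite{ABJT}.

\subsection{R\'enyi informations of channels}

The sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
$\widetilde D_\alpha(\rho\|\tau):=\frac1{\alpha-1}\log\Tr[(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}})^\alpha]$,
with the usual support convention. The associated information of a channel is
\begin{align}
 \widetilde I_\alpha(\cM):=\max_\rho\min_\tau
 \widetilde D_\alpha\big(\cM(\psi^\rho)\,\big\|\,\rho_R\otimes\tau\big),
 \label{eq:channel-information}
\end{align}
where $\rho$ and $\tau$ range over states. The values at $\alpha=1$ and $\alpha=\infty$ are limits.

For several receivers we need a quantity with one parameter per receiver. Let $t\in[0,1]^k$, label the receivers so that $t_1\geq\dots\geq t_k$, and put
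\begin{align}
 t_0:=1,\qquad t_{k+1}:=0,\qquad
 \theta_j(t):=t_j-t_{j+1},\qquad X_j:=RB_1\cdots B_j
 \qquad(0\leq j\leq k).
\end{align}
We call $t$ \emph{generic} if every $\theta_j=\theta_j(t)$ is positive. For $\zeta\in RBE$, define
\begin{align}
 \nu_t(\zeta):=\min\Big\{\norm{g_0}_{2/\theta_0}\cdots\norm{g_k}_{2/\theta_k}\norm{\eta}
 \;:\;\zeta=g_0g_1\cdots g_k\,\eta\Big\},
 \label{eq:nu}
\end{align}
where $g_j$ is an operator on $X_j$. The minimum exists by compactness, once the $g_j$ are normalized. A factor with $\theta_j=0$ can be absorbed into its right neighbor, so the way in which ties are ordered does not matter. Set
\begin{align}
 \cI_t(\cN):=-\log\,\sup_\sigma\,\inf_\rho\,\nu_t\big(\rho_R\,\sigma^{t/2}v\big)^2,
 \qquad
 \Ireg_t(\cN):=\inf_{n\geq1}\frac1n\,\cI_t(\cN^{\otimes n}).
 \label{eq:I-t}
\end{align}
Lemma~\ref{lem:sandwiched} shows that $\cI_t(\cN)=t\,\widetilde I_{1/(1+t)}(\cN)$ when $k=1$.

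We record some direct consequences of \eqref{eq:nu}. An operator $C$ on one of the systems $R$, $B_i$, $E$ can be absorbed into $g_0$, $g_i$, $\eta$, respectively, and factorizations can be tensored. Hence
\begin{align}
 \nu_t(C\zeta)\leq\norm{C}_\infty\nu_t(\zeta),
 \qquad
 \nu_t(\zeta\otimes\zeta')\leq\nu_t(\zeta)\,\nu_t(\zeta').
 \label{eq:nu-basic}
\end{align}
In particular, $\cI_t$ does not depend on the choice of $v$. For $t=s\one_S$ with $S\neq\emptyset$, H\"older's inequality and the singular value decomposition give
\begin{align}
 \nu_{s\one_S}(\zeta)=\min\big\{\norm{g_R}_{2/(1-s)}\norm{\zeta'}_{2/(1+s)}:\zeta=g_R\,\zeta'\big\},
 \label{eq:nu-two}
\end{align}
where $\zeta'$ is read as a matrix with row space $RB_S$.

Taking polar decompositions from left to right, and passing each unitary to the next factor, puts an optimal factorization in the form
\begin{align}
 \zeta=\nu_t(\zeta)\,\eta(t),
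 \qquad
 \eta(z):=\omega_0^{\theta_0(z)/2}\cdots\omega_k^{\theta_k(z)/2}\,\eta.
 \label{eq:normal-form}
\end{align}
Here $\eta$ is a unit vector, $\omega_j$ is a state on $X_j$ (maximally mixed if $\theta_j=0$), and $\theta_j(z):=z_j-z_{j+1}$ for $z\in\mathbb C^k$, with $z_0=1$ and $z_{k+1}=0$.

Finally, $\cI_0(\cN)=0$ by \eqref{eq:nu-two}, and
\begin{align}
 |\cI_t(\cN)-\cI_{t'}(\cN)|\leq3\log|AB|\,\sum_i|t_i-t_i'|.
 \label{eq:Lipschitz}
\end{align}
To see this, split the segment from $t$ to $t'$ so that both ends have the same ordering. The supremum over $\sigma_i^{t_i/2}$ is a supremum over positive definite operators of unit $2/t_i$-norm; for $t_i=0$ this uses \eqref{eq:nu-basic}. Now apply $\norm{g}_{2/\theta'}\leq|AB|^{|\theta-\theta'|/2}\norm{g}_{2/\theta}$ to these operators and to the $g_j$. The bound \eqref{eq:Lipschitz} passes to $\Ireg_t$, which is therefore finite and continuous in $t$.

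\subsection{Auxiliary results}

\begin{proposition}[Properties of the sandwiched information {\cite{GW,HT}}]
\label{prop:information}
Let $\cM$ have output dimension $d$. The quantity $\widetilde I_\beta(\cM)$ is nondecreasing in $\beta\geq1/2$, lies in $[0,2\log d]$, and tends to $I(\cM)$ as $\beta\to1$. For $\beta>1$ we have $\widetilde I_\beta(\cM^{\otimes n})=n\widetilde I_\beta(\cM)$. The function $a\mapsto a\,\widetilde I_{1+a}(\cM)$ is convex on $[0,\infty)$.
\end{proposition}

Additivity is due to Gupta and Wilde~\cite{GW}. Convexity is proved for a fixed input in Ref.~\cite{HT} and survives the maximum over inputs. For $r\geq0$, define
\begin{align}
 e_{\cM,r}(s):=r\,s\,\widetilde I_{1/(1-s)}(\cM),
 \qquad
 e^*_{\cM,r}(c):=\max_{s\in[0,1]}\big[sc-e_{\cM,r}(s)\big].
\end{align}
With $a=s/(1-s)$ we have $e_{\cM,r}(s)=r(1-s)\,a\widetilde I_{1+a}(\cM)$, which is a perspective of a convex function. Thus $e_{\cM,r}$ is convex, continuous, and nonnegative on $[0,1]$, and it vanishes at $0$.

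\begin{proposition}[Entanglement-assisted coding above capacity {\cite{LYcode}}]
\label{prop:coding}
Fix $\cM$, numbers $r,a,b\geq0$, and $\delta>0$. For all sufficiently large $n$ and all $c\in[0,b]$, messages of at most $nc+a$ bits can be sent over $\cM^{\otimes\lfloor nr\rfloor}$ with free entanglement so that every message is decoded correctly with probability at least $2^{-n(e^*_{\cM,r}(c)+\delta)}$.
\end{proposition}

The main theorem of Ref.~\cite{LYcode} states that the optimal average success probability at a fixed rate $c$ per use has exponent $e^*_{\cM,1}(c)$. A shared random shift of the message makes the success probability the same for all messages. Uniformity in $c$ follows by rounding up to a finite grid, because $e^*_{\cM,r}$ is $1$-Lipschitz. For $r=0$ the receiver guesses.

We use three standard consequences of Schur--Weyl duality on $(\mathbb C^d)^{\otimes n}$~\cite{CM,CKR,HT}.
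\begin{itemize}
\item[(S1)] A permutation-invariant Hermitian operator has $\poly(n)$ distinct eigenvalues.
\item[(S2)] There is a faithful permutation-invariant state $\Omega$ such that every permutation-invariant state is at most $\poly(n)\,\Omega$.
\item[(S3)] There are $\poly(n)$ isotypic blocks, labeled by Young diagrams $\lambda$. In block $\lambda$, the representation of the unitary group has dimension $\poly(n)$, and that of the symmetric group has dimension at least $2^{nH(\lambda/n)}/\poly(n)$.
\end{itemize}

An \emph{exponential polynomial} is a finite sum $u(z)=\sum_c2^{-z\cdot c/2}u_c$, with $z\in\mathbb C^k$, distinct \emph{frequencies} $c\in\mathbb R^k$, and coefficients in a Hilbert space. By Hadamard's three-lines theorem, $\sup_{y\in\mathbb R^k}\norm{u(x+\ii y)}$ is a log-convex function of $x\in\mathbb R^k$. On a simplex, this function is therefore largest at a vertex. We call this the \emph{vertex principle}.

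An exponential polynomial $u$ with values in $RBE$ is \emph{admissible} if
\begin{align}
 \norm{u(z)}_S\leq1
 \qquad\text{for all }S\subseteq[k]\text{ and all }z\text{ with }\re z=\one_S.
 \label{eq:admissible}
\end{align}
Admissibility is preserved by convex combinations, tensor products, contractions on $R$, and imaginary translations of $z$.

\section{Channel simulation and the strong converse exponent}
\label{sec:task}

Let $\cN:A\to B_1\cdots B_k$ be the target. For each $i$, let $\cM_i$ be a channel from the sender to receiver $i$, and let $r_i\geq0$. A blocklength-$n$ \emph{simulation protocol} proceeds as follows. The sender shares an arbitrary finite-dimensional state with each receiver. These $k$ states are in tensor product, and the parties share nothing else. The sender applies a channel to $A^n$ and her shares, producing the inputs of $\bigotimes_i\cM_i^{\otimes\lfloor nr_i\rfloor}$. Receiver $i$ applies a channel $\mathcal D_i$ to his link output and his share, producing $B_i^n$.

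If $\widetilde\cN:A^n\to B^n$ denotes the resulting channel, the optimal squared fidelity is
\begin{align}
 F_n:=\sup_{\text{protocols}}\ \min_{\rho}\
 F\big(\cN^{\otimes n}(\psi^\rho),\widetilde\cN(\psi^\rho)\big),
 \label{eq:Fn}
\end{align}
where $\rho$ ranges over all states on $R^n$. For $k=1$ this is entanglement-assisted conversion of $\cM=\cM_1$ into $\cN$.

\begin{theorem}[Exact strong converse exponent]
\label{thm:main}
Let $k=1$. For all finite-dimensional quantum channels $\cN$ and $\cM$ and every $r\geq0$,
\begin{align}
 \boxed{\lim_{n\to\infty}-\frac1n\log F_n
 =\max_{\alpha\in[1/2,1]}\frac{1-\alpha}{\alpha}
 \left[\widetilde I_\alpha(\cN)-r\,\widetilde I_{\frac{\alpha}{2\alpha-1}}(\cM)\right]}
 \label{eq:main}
\end{align}
The exponent is positive if and only if $rI(\cM)<I(\cN)$.
\end{theorem}

A noiseless classical bit has $\widetilde I_\beta=1$ at every order. The strong converse exponent of the quantum reverse Shannon theorem at $r$ bits per copy is therefore
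\begin{align}
 \max_{\alpha\in[1/2,1]}\frac{1-\alpha}{\alpha}\big[\widetilde I_\alpha(\cN)-r\big].
\end{align}

\begin{theorem}[Broadcast channels]
\label{thm:broadcast}
For every $k\geq1$, all finite-dimensional channels $\cN,\cM_1,\ldots,\cM_k$, and all $r_i\geq0$, the protocols described above satisfy
\begin{align}
 \boxed{\lim_{n\to\infty}-\frac1n\log F_n
 =\max_{t\in[0,1]^k}\left[\Ireg_t(\cN)-\sum_{i=1}^kr_i\,t_i\,\widetilde I_{\frac1{1-t_i}}(\cM_i)\right]}
 \label{eq:broadcast}
\end{align}
Moreover, $\Ireg_t(\cN)=\cI_t(\cN)$ whenever $\sum_it_i\leq1$.
\end{theorem}

Section~\ref{sec:converse} proves the inequality $\geq$ in \eqref{eq:broadcast}, and Section~\ref{sec:achievability} proves $\leq$. Appendix~\ref{app:single-letter} proves the last assertion and deduces Theorem~\ref{thm:main}. In the proofs we abbreviate
\begin{align}
 e(t)&:=\sum_ie_{\cM_i,r_i}(t_i),
 &
 e^*(c)&:=\sum_ie^*_{\cM_i,r_i}(c_i)=\max_{t\in[0,1]^k}[t\cdot c-e(t)],
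\end{align}
and we write $\Delta:=\max_t[\Ireg_t(\cN)-e(t)]$ for the right-hand side of \eqref{eq:broadcast}.

\begin{remark}
\label{rem:regularization}
Since $\Ireg_t\leq\cI_t$, the single-letter expression $\max_t[\cI_t(\cN)-e(t)]$ is always achievable. It is exact whenever it has a maximizer with $\sum_it_i\leq1$.

It is not always exact. Let $k=3$, let $A$ be trivial, let $\cN$ prepare the antisymmetric state $\phi$ of three qutrits, and let all $r_i=0$. Then $F_n$ is the largest squared overlap of $\phi^{\otimes n}$ with a product vector, a quantity known not to be multiplicative~\cite{WH,ZCH}. Hadamard's determinant inequality gives $F_1=1/6$. If each receiver outputs a maximally entangled state of his two qutrits, one obtains $F_2\geq1/27$. The exponent is thus at most $\frac12\log27$, which is smaller than $\cI_{(1,1,1)}(\cN)=\log6$.
\end{remark}

\section{Converse}
\label{sec:converse}

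The first lemma is a multi-receiver form of the H\"older factorization used in the converse of Ref.~\cite{BCRT}.

\begin{lemma}[Nested H\"older inequality]
\label{lem:holder}
If $u$ is admissible and $\re z=t\in[0,1]^k$, then $|\langle u(z)|\zeta\rangle|\leq\nu_t(\zeta)$ for every $\zeta\in RBE$.
\end{lemma}

\begin{proof}
After an imaginary translation of $u$ we may assume $z=t$. Take the factorization \eqref{eq:normal-form} and consider the exponential polynomial $\Phi(z):=\langle u(\bar z)|\eta(z)\rangle$. The point $t$ lies in the simplex with vertices $\one_{[j]}$, $0\leq j\leq k$, where $[0]=\emptyset$.

If $\re z=\one_{[j]}$, then $\theta_j(z)$ has real part one and all other $\theta_l(z)$ are imaginary. Hence $\eta(z)=C\omega_j^{1/2}\eta'$, with $C$ a contraction on $X_j$ and $\norm{\eta'}\leq1$. The Cauchy--Schwarz inequality gives
\begin{align}
 |\Phi(z)|^2\leq\Tr\big[C\omega_jC^\dagger\,u(\bar z)_{X_j}\big]\leq\norm{u(\bar z)}_{[j]}^2\leq1 .
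\end{align}
By the vertex principle, $|\Phi(t)|\leq1$.
\end{proof}

\begin{lemma}[One-shot converse]
\label{lem:one-shot-converse}
Let $\cW:A\to B$ be completely positive, and suppose that $\Tr_{B_{S^c}}\circ\,\cW\leq2^{c_S}\cR_{\sigma_S}$ for all $S\subseteq[k]$. Then, for every state $\rho$ and every $t\in[0,1]^k$,
\begin{align}
 \sqrt{F\big(\cN(\psi^\rho),\cW(\psi^\rho)\big)}
 \leq2^{t\cdot c/2}\,\nu_t\big(\rho_R\,\sigma^{t/2}v\big).
\end{align}
\end{lemma}

\begin{proof}
By Uhlmann's theorem, the left-hand side equals $|\langle w|\rho_R|v\rangle|$, where $w$ arises from a purification of the Choi operator of $\cW$ by a contraction from the purifying system into $E$. This vector satisfies \eqref{eq:cost}. Therefore $u(z):=2^{-z\cdot c/2}\sigma^{-z/2}w$ is admissible. Since
$\langle w|\rho_R|v\rangle=2^{t\cdot c/2}\langle u(t)|\rho_R\,\sigma^{t/2}v\rangle$,
the claim follows from Lemma~\ref{lem:holder}.
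\end{proof}

\begin{lemma}[Decomposition of a noisy link]
\label{lem:link}
Let $s\in(0,1)$, $\beta=1/(1-s)$, and $\gamma=n\widetilde I_\beta(\cM)$. There are a state $\tau$ and $\poly(n)$ subchannels $\cM_x$ with numbers $c_x\in\mathbb R$ such that
\begin{align}
 \cM_x\leq2^{c_x}\cR_\tau,
 \qquad
 \cM^{\otimes n}\leq\poly(n)\sum_x2^{-s(c_x-\gamma)}\cM_x .
\end{align}
\end{lemma}

\begin{proof}
In this proof, $R$ is a copy of the input of $\cM^{\otimes n}$. Take $\Omega$ on $R$ from (S2), and put $\chi:=\cM^{\otimes n}(\psi^\Omega)$. By Proposition~\ref{prop:information} there is a state $\tau$ with $\widetilde D_\beta(\chi\|\Omega\otimes\tau)\leq\gamma$. Convexity in the second argument lets us take $\tau$ permutation-invariant.

Let $\bar\chi$ be the pinching of $\chi$ by the spectral projections of $\Omega\otimes\tau$. By (S1) and the pinching inequality, $\chi\leq q\bar\chi$ with $q=\poly(n)$. We choose $q\geq1$ large enough to serve as the factor in (S2) as well.

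The operator $\bar\chi(\Omega\otimes\tau)^{-1}$ is positive and permutation-invariant. Let $L_x$ be its $\poly(n)$ nonzero eigenvalues, with spectral projections $P_x$. Then $\bar\chi=\sum_x\chi_x$, where
\begin{align}
 \chi_x:=L_xP_x(\Omega\otimes\tau)\leq L_x\,\Omega\otimes\tau.
\end{align}
Data processing gives $\sum_xL_x^{\beta-1}\Tr\chi_x\leq2^{(\beta-1)\gamma}$. Hence $\Tr\chi_x\leq p_x:=(2^{\gamma}/L_x)^{\beta-1}$, and (S2) yields $(\chi_x)_R\leq qp_x\Omega$.

Let $\cM_x$ have Choi operator $\Omega^{-1/2}\chi_x\Omega^{-1/2}/(qp_x)$. It is a subchannel, and $\cM_x\leq2^{c_x}\cR_\tau$ with $2^{c_x}:=L_x/p_x$. Also $\cM^{\otimes n}\leq q^2\sum_xp_x\cM_x$. Finally, $2^{c_x-\gamma}=(L_x/2^\gamma)^\beta$ and $s\beta=\beta-1$, so $p_x=2^{-s(c_x-\gamma)}$.
\end{proof}

\begin{theorem}[Lower bound on the exponent]
\label{thm:converse}
In the setting of Theorem~\ref{thm:broadcast}, $\liminf_{n}-\frac1n\log F_n\geq\Delta$.
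\end{theorem}

\begin{proof}
Fix $t\in(0,1)^k$ and a protocol. Apply Lemma~\ref{lem:link} with $s=t_i$ to the $\lfloor nr_i\rfloor$ uses of link $i$. This gives $\tau_i$, $\cM_{i,x_i}$, and $c_{i,x_i}$. For $x=(x_1,\ldots,x_k)$, let $\cW_x$ be the map obtained by running the protocol with $\cM_{i,x_i}$ in place of link $i$, and put $c(x):=(c_{i,x_i})_i$. The protocol is multilinear in the links and preserves complete positivity, so
\begin{align}
 \widetilde\cN\leq\poly(n)\,2^{ne(t)}\sum_x2^{-t\cdot c(x)}\,\cW_x .
 \label{eq:protocol-domination}
\end{align}

Let $\sigma_i'$ be the output of $\mathcal D_i$ when link $i$ is replaced by $\cR_{\tau_i}$. To bound $\Tr_{B^n_{S^c}}\circ\,\cW_x$, use $\Tr\circ\cM_{i,x_i}\leq\Tr$ for $i\notin S$ and $\cM_{i,x_i}\leq2^{c_{i,x_i}}\cR_{\tau_i}$ for $i\in S$. All of the sender's outputs are then discarded, and the receivers' shares are in a product state. Thus
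\begin{align}
 \Tr_{B^n_{S^c}}\circ\,\cW_x\leq2^{c(x)_S}\cR_{\sigma_S'}\leq2^{c(x)_S+|S|}\cR_{\sigma_S},
\end{align}
where $\sigma_i$ is the equal mixture of $\sigma_i'$ and the maximally mixed state. The tuple $\sigma$ does not depend on $x$.

By \eqref{eq:protocol-domination}, subadditivity of the root fidelity, and Lemma~\ref{lem:one-shot-converse}, every $\rho$ satisfies
\begin{align}
 F\big(\cN^{\otimes n}(\psi^\rho),\widetilde\cN(\psi^\rho)\big)
 \leq\poly(n)\,2^{ne(t)}\,\nu_t\big(\rho\,\sigma^{t/2}v^{\otimes n}\big)^2 .
\end{align}
Taking the infimum over $\rho$ and using \eqref{eq:I-t} gives $F_n\leq\poly(n)\,2^{-n[\Ireg_t(\cN)-e(t)]}$. The expression in brackets is continuous in $t$, so its supremum over the open cube is $\Delta$.
\end{proof}

\section{Achievability}
\label{sec:achievability}

We first show that Lemma~\ref{lem:holder} is tight, and use this to resolve the identity on $R$ into few terms of known cost. We then give a protocol for a single term and a rule for choosing $t$ block by block. The last subsection combines these steps.

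\subsection{The dual vector}

\begin{proposition}[Duality]
\label{prop:duality}
For generic $t$ and every $\zeta\in RBE$,
\begin{align}
 \nu_t(\zeta)=\max\big\{\re\langle u(t)|\zeta\rangle:u\text{ admissible}\big\}.
\end{align}
In particular, $\nu_t$ is a norm.
\end{proposition}

The construction uses the canonical form of a matrix product state~\cite{Vidal}. It is related to the interpolation of Haagerup tensor products of row and column spaces~\cite{PisierOS}.

\begin{proof}
By Lemma~\ref{lem:holder}, it suffices to find an admissible $u$ with $\langle u(t)|\zeta\rangle=\nu_t(\zeta)$. Let $\zeta\neq0$, take the optimal factorization \eqref{eq:normal-form}, and write $g_j=\omega_j^{\theta_j/2}$.

We claim that $\omega_j=\eta_{X_j}$ for every $j$. Let $h$ be Hermitian on $X_j$. The vector $\zeta$ is unchanged if $g_j$ is replaced by $g_j\mathrm e^{\epsilon h}$ and the next factor is multiplied on the left by $\mathrm e^{-\epsilon h}$. For $g\geq0$ with $\norm{g}_p=1$ and $2\leq p<\infty$,
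\begin{align}
 \frac{d}{d\epsilon}\Big|_{\epsilon=0}\ln\norm{g\,\mathrm e^{\epsilon h}}_p
 =\frac{d}{d\epsilon}\Big|_{\epsilon=0}\ln\norm{\mathrm e^{\epsilon h}g}_p
 =\Tr[h\,g^p].
\end{align}
Optimality therefore gives $\Tr[h\omega_j]=\Tr[h\omega_{j+1}]$ for $j<k$, and $\Tr[h\omega_k]=\langle\eta|h|\eta\rangle$ for $j=k$. This proves the claim.

Put $D_j:=\supp\omega_j$. By the claim, $D_j\subseteq D_{j-1}\otimes B_j$ and $\eta\in D_k\otimes E$. Define
\begin{align}
 u(z):=\omega_0^{-\theta_0(z)/2}\cdots\omega_k^{-\theta_k(z)/2}\,\eta .
\end{align}
Because the supports are nested, the powers in $\langle u(t)|\eta(t)\rangle$ cancel in pairs, starting with $\omega_0$. Hence $\langle u(t)|\zeta\rangle=\nu_t(\zeta)$.

It remains to verify \eqref{eq:admissible} for every subset $S$. For a basis vector $|b\rangle$ of $B_j$, let $V_j^b:D_j\to D_{j-1}$ be the restriction of $\langle b|$. Then
\begin{align}
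 \sum_bV_j^{b\dagger}V_j^b=I_{D_j},
 \qquad
 \sum_bV_j^b\,\omega_jV_j^{b\dagger}=\omega_{j-1}.
 \label{eq:canonical}
\end{align}
As a matrix with column space $E$, the vector $\eta$ equals $\omega_k^{1/2}U$ for a contraction $U:E\to D_k$. Consequently the component $\langle b_1\ldots b_k|u(z)\rangle$, read as a matrix from $E$ to $R$, is
\begin{align}
 T_1^{b_1}\cdots T_k^{b_k}\,U,
 \qquad
 T_j^b:=\omega_{j-1}^{-(1-z_j)/2}\,V_j^b\,\omega_j^{(1-z_j)/2}.
\end{align}

Let $\re z=\one_S$. For $j\in S$, the first identity in \eqref{eq:canonical} shows that $\sum_bT_j^b\otimes|b\rangle$ is an isometry from $D_j$ to $D_{j-1}\otimes B_j$. For $j\notin S$, the second shows that $\sum_bT_j^b\otimes\langle b|$ is a coisometry from $D_j\otimes B_j$ to $D_{j-1}$. The matrix of $u(z)$ from $B_{S^c}E$ to $RB_S$ is the product of these $k$ maps and $U$, each tensored with an identity. It is therefore a contraction.
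\end{proof}

\subsection{A resolution of the identity}

For $w\in R^\ell B^\ell E^\ell$, define the \emph{overlap operator}
\begin{align}
 O(w):=\Tr_{B^\ell E^\ell}|v^{\otimes\ell}\rangle\langle w|,
 \qquad\text{so that}\qquad
 \Tr[\rho\,O(w)]=\langle w|\rho|v^{\otimes\ell}\rangle .
\end{align}
It satisfies $O(w\otimes w')=O(w)\otimes O(w')$, and $O(Cw)=O(w)C^\dagger$ for operators $C$ on $R^\ell$.

\begin{lemma}[Equal overlap on all inputs]
\label{lem:equalize}
Let $t$ be generic and $0<\lambda<2^{-\cI_t(\cN)/2}$. There are a tuple $\sigma$ and an admissible $u$ such that
\begin{align}
 O\big(\sigma^{t/2}u(t)\big)=\lambda I_R.
 \label{eq:equalize}
\end{align}
Consequently, $\cI_t(\cN\otimes\cN')\leq\cI_t(\cN)+\cI_t(\cN')$ for all channels $\cN$ and $\cN'$ with $k$ receivers.
\end{lemma}

\begin{proof}
Choose $\sigma$ with $\min_\rho\nu_t(\rho_R\,\sigma^{t/2}v)>\lambda$. By Proposition~\ref{prop:duality},
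\begin{align}
 \min_\rho\ \sup_{u\text{ admissible}}\re\Tr\big[\rho\,O(\sigma^{t/2}u(t))\big]>\lambda .
\end{align}
The objective is real-bilinear in $\rho$ and $u(t)$, both domains are convex, and the set of states is compact. Sion's minimax theorem~\cite{Sion} gives an admissible $u$ for which $Y:=O(\sigma^{t/2}u(t))$ satisfies $(Y+Y^\dagger)/2\geq\lambda I$.

It follows that $\norm{Yy}\geq\lambda\norm{y}$ for every vector $y$. Thus $C:=\lambda(Y^{-1})^\dagger$ is a contraction on $R$. The function $Cu$ is admissible and satisfies \eqref{eq:equalize}.

For the last assertion, take such data for $\cN$ and for $\cN'$. Their tensor product has overlap operator $\lambda\lambda'I$. By Lemma~\ref{lem:holder}, $\nu_t(\rho\,(\sigma\otimes\sigma')^{t/2}(v\otimes v'))\geq\lambda\lambda'$ for every joint input state $\rho$. Now let $\lambda$ and $\lambda'$ increase to their upper limits.
\end{proof}

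\begin{proposition}[Resolution by cost]
\label{prop:resolution}
Let $t$ be generic, $\delta>0$, and $b:=2\log|B|$. There is an integer $\ell_0$ such that the following holds for every sufficiently large multiple $\ell$ of $\ell_0$. There are at most $2^{\ell\delta}$ vectors $w_x\in R^\ell B^\ell E^\ell$, where $w_x$ has cost $\ell c_x$ with $c_x\in[0,b]^k$, and
\begin{align}
 \sum_x2^{\frac\ell2[\Ireg_t(\cN)+\delta-t\cdot c_x]}\,O(w_x)=I_{R^\ell}.
 \label{eq:resolution}
\end{align}
\end{proposition}

\begin{proof}
Choose $\ell_0$ with $\cI_t(\cN^{\otimes\ell_0})<\ell_0[\Ireg_t(\cN)+\delta]$. Apply Lemma~\ref{lem:equalize} to $\cN^{\otimes\ell_0}$ with $\lambda=2^{-\ell_0[\Ireg_t(\cN)+\delta]/2}$. For $\ell=q\ell_0$, expand
\begin{align}
 w(z):=\big(\sigma^{z/2}u(z)\big)^{\otimes q}=\sum_c2^{-z\cdot c/2}\,w_c .
\end{align}
If $\sigma^{z/2}u(z)$ has $f$ frequencies, then $w$ has at most $(q+1)^f$, which is at most $2^{\ell\delta}$ for large $q$. Equation~\eqref{eq:equalize} gives
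\begin{align}
 \sum_c2^{-t\cdot c/2}\,O(w_c)=\lambda^qI.
 \label{eq:raw-resolution}
\end{align}
For each $S$, the coefficients are recovered by averaging:
\begin{align}
 2^{-c_S/2}w_c=\lim_{L\to\infty}\frac1{(2L)^k}\int_{[-L,L]^k}2^{\ii y\cdot c/2}\,w(\one_S+\ii y)\,dy .
\end{align}
Admissibility gives $\lVert(\sigma_S^{\otimes q})^{-1/2}w(\one_S+\ii y)\rVert_S\leq1$ for every $y$. Hence $w_c$ has cost $c$.

We now move each cost into $[0,\ell b]^k$, one coordinate at a time. Suppose that $c_i<0$. For $S\not\ni i$, trace out $B_i^\ell$ from the constraint \eqref{eq:cost} for $S\cup\{i\}$. This shows that $2^{-c_i/2}w_c$ has the cost obtained by setting $c_i$ to zero. So does the smaller multiple $2^{-t_ic_i/2}w_c$, which we use as the new vector.

Suppose that $c_i>\ell b$. Every positive operator satisfies $Q_{XY}\leq|Y|\,Q_X\otimes I_Y$. We may therefore replace the $i$th reference state by the maximally mixed state and $c_i$ by $\ell b$. We use $2^{-t_i(c_i-\ell b)/2}w_c$ as the new vector.

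Neither step changes the corresponding term of \eqref{eq:raw-resolution}. Dividing that equation by $\lambda^q$ gives \eqref{eq:resolution}.
\end{proof}

\subsection{A protocol for one term}

The next protocol has the architecture of convex splitting~\cite{ADJ,CGB} and port-based teleportation~\cite{IH}. We need an additive error far below the exponentially small fidelity, and obtain it from a bound on high moments.

\begin{lemma}[One-shot protocol]
\label{lem:ports}
Let $w\in RBE$ have cost $c$, with nonnegative integers $c_i$, and let $p\geq1$ be an integer. There is a protocol that sends $c_i$ noiseless bits to receiver $i$ and whose channel $\widetilde\cN$ satisfies, for every state $\rho$,
\begin{align}
 \sqrt{F\big(\cN(\psi^\rho),\widetilde\cN(\psi^\rho)\big)}
 \geq\frac{|\Tr[\rho\,O(w)]|}{2p^{k/2}}-2^{-p}.
 \label{eq:ports}
\end{align}
\end{lemma}

\begin{proof}
Take $\sigma$ from \eqref{eq:cost}, and put $M_i:=2^{c_i}$ and $M:=\prod_iM_i$. The sender and receiver $i$ share $M_i$ copies, called ports, of $\phi_i:=\sum_b|b\rangle_{K_i}\otimes\sigma_i^{1/2}|b\rangle_{B_i}$.

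Let $Z:AK_1\cdots K_k\to E$ be the operator whose matrix entries are the coefficients of $\sigma_{[k]}^{-1/2}w$, with $A\cong R$ and $K_i\cong B_i$. Feeding $\phi_i$ into $Z$ for every $i\notin S$ produces an operator $AK_S\to B_{S^c}E$ whose entries are the coefficients of $\sigma_S^{-1/2}w$. By \eqref{eq:cost},
\begin{align}
 \Big\lVert Z\bigotimes_{i\notin S}|\phi_i\rangle\Big\rVert_\infty\leq\prod_{i\in S}M_i^{1/2}.
 \label{eq:port-norm}
\end{align}
For $m=(m_1,\ldots,m_k)$, let $Z_m$ be $Z$ acting on $A$ and on the sender's half of port $m_i$ for each $i$. Define
\begin{align}
 T:=M^{-1/2}\sum_m|m\rangle\otimes Z_m,
 \qquad
 \Psi:=\psi^\rho\otimes\bigotimes_i\phi_i^{\otimes M_i}.
\end{align}
Suppose that the sender applies $T$, measures $m$, and sends $m_i$ to receiver $i$, who outputs his half of that port. The resulting operator on $RB$ is exactly $(\rho_R^{1/2}w)_{RB}$. However, $T$ need not be a contraction, so we truncate it.

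The moment $\langle\Psi|(T^\dagger T)^p|\Psi\rangle$ is $M^{-p}$ times the sum, over $m^1,\ldots,m^p$, of
\begin{align}
 \langle\Psi|Z_{m^1}^\dagger Z_{m^1}\cdots Z_{m^p}^\dagger Z_{m^p}|\Psi\rangle .
 \label{eq:moment-term}
\end{align}
For each port that occurs, attach its ket $|\phi_i\rangle$ to the rightmost $Z$ acting on it, and its bra to the leftmost $Z^\dagger$ acting on it. Each of the $2p$ factors is then an operator as in \eqref{eq:port-norm}, or the adjoint of one, tensored with an identity. Let $d_i$ be the number of distinct values among $m_i^1,\ldots,m_i^p$. Exactly $2(p-d_i)$ factors have no vector $\phi_i$ attached, so \eqref{eq:moment-term} has modulus at most $\prod_iM_i^{p-d_i}$.

A partition of $[p]$ into $d_i$ classes is the equality pattern of at most $M_i^{d_i}$ sequences, and $[p]$ has at most $p^p$ partitions. Hence
\begin{align}
 \langle\Psi|(T^\dagger T)^p|\Psi\rangle\leq p^{kp}.
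\end{align}
Put $\kappa:=4p^k$, and let $\Pi$ be the spectral projection of $T^\dagger T$ onto $[0,\kappa]$. Then $T':=\kappa^{-1/2}T\Pi$ is a contraction that does not depend on $\rho$, and
\begin{align}
 \norm{T'\Psi-\kappa^{-1/2}T\Psi}^2
 \leq\langle\Psi|(T^\dagger T/\kappa)^p|\Psi\rangle\leq4^{-p}.
\end{align}

The sender uses $T'$ as a Kraus operator, completed by an arbitrary failure branch, which can only increase the fidelity. With $\kappa^{-1/2}T$ in place of $T'$, the root fidelity would be at least $\kappa^{-1/2}|\langle w|\rho_R|v\rangle|$. The two outputs have purifications at distance at most $2^{-p}$. By Uhlmann's theorem, their root fidelities with the target differ by at most $2^{-p}$.
\end{proof}

\subsection{Choosing the R\'enyi parameters}

The following is the regret bound for composite online gradient ascent~\cite{Zinkevich,DSST}. We include its short proof.

\begin{lemma}[No-regret rule]
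\label{lem:regret}
Fix $m\geq1$. There is a deterministic rule that chooses $s^j\in[0,1]^k$ from $c^1,\ldots,c^{j-1}$ such that every sequence $c^1,\ldots,c^m\in[0,b]^k$, with mean $\bar c$, satisfies
\begin{align}
 \frac1m\sum_{j=1}^m\big[s^j\cdot c^j-e(s^j)\big]\geq e^*(\bar c)-\frac{k(1+b^2)}{2\sqrt m}.
\end{align}
\end{lemma}

\begin{proof}
Put $f_j(t):=t\cdot c^j-e(t)$, $\epsilon:=m^{-1/2}$, and $s^1:=0$. Let $s^{j+1}$ maximize $\epsilon f_j(t)-\frac12\norm{t-s^j}^2$ over the cube. This function is strongly concave, so every $t$ in the cube satisfies
\begin{align}
 \epsilon f_j(t)-\tfrac12\norm{t-s^j}^2+\tfrac12\norm{t-s^{j+1}}^2
 &\leq\epsilon f_j(s^{j+1})-\tfrac12\norm{s^{j+1}-s^j}^2
 \nonumber\\
 &\leq\epsilon f_j(s^j)+\tfrac12\epsilon^2\norm{c^j}^2+\epsilon\big[e(s^j)-e(s^{j+1})\big].
\end{align}
Summing over $j$ and using $e\geq0=e(s^1)$ gives
$\sum_j[f_j(t)-f_j(s^j)]\leq k/(2\epsilon)+\epsilon mkb^2/2$.
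Divide by $m$ and maximize over $t$.
\end{proof}

\subsection{The achievability proof}

\begin{theorem}[Upper bound on the exponent]
\label{thm:achievability}
In the setting of Theorem~\ref{thm:broadcast}, $\limsup_{n}-\frac1n\log F_n\leq\Delta$.
\end{theorem}

\begin{proof}
Fix $\delta>0$. Since $e$ is uniformly continuous, there are a finite set of generic points and a rounding map $s\mapsto\hat s$ into this set such that
\begin{align}
 |(s-\hat s)\cdot c|+|e(s)-e(\hat s)|\leq\delta
 \qquad\text{for all }s\in[0,1]^k,\ c\in[0,b]^k.
 \label{eq:rounding}
\end{align}
Choose one $\ell$ for which Proposition~\ref{prop:resolution} holds at all of these points, and fix a resolution \eqref{eq:resolution} for each. Given $n$, put $m:=\lceil n/\ell\rceil$ and $n':=m\ell$. We will simulate $n'$ copies of $\cN$ with $\lfloor nr_i\rfloor$ uses of link $i$. Feeding a fixed state into the extra copies and discarding their outputs does not lower the worst-case fidelity.

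\emph{The tree.}
A \emph{path} is a sequence $x=(x_1,\ldots,x_m)$ built as follows. The costs $c^1,\ldots,c^{j-1}$ of the earlier entries determine $s^j$ through Lemma~\ref{lem:regret}. The entry $x_j$ is any term of the resolution at $\hat s^j$, with vector $w^j$ and cost $\ell c^j$. The number of paths is $P\leq2^{n'\delta}$. For each path, define
\begin{align}
 w_x:=w^1\otimes\cdots\otimes w^m,
 \qquad
 a_x:=\prod_{j=1}^m2^{\frac\ell2[\Ireg_{\hat s^j}(\cN)+\delta-\hat s^j\cdot c^j]},
 \qquad
 \bar c_x:=\frac1m\sum_{j=1}^mc^j .
\end{align}
The vector $w_x$ has cost $n'\bar c_x$. Summing \eqref{eq:resolution} over $x_m$, then over $x_{m-1}$, and so on, gives
\begin{align}
 \sum_xa_x\,O(w_x)=I_{R^{n'}}.
 \label{eq:tree}
\end{align}
The definition of $\Delta$ gives $\Ireg_{\hat s^j}(\cN)\leq\Delta+e(\hat s^j)$. Together with \eqref{eq:rounding} and Lemma~\ref{lem:regret}, this shows that, for large $n$, every path satisfies
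\begin{align}
 \frac{2}{n'}\log a_x
 \leq\Delta+\delta-\frac1m\sum_j\big[\hat s^j\cdot c^j-e(\hat s^j)\big]
 \leq\Delta+3\delta-e^*(\bar c_x).
 \label{eq:path-weight}
\end{align}

\emph{The protocol.}
For each path $x$, let $\widetilde\cN_x$ be the channel of Lemma~\ref{lem:ports} for $w_x$, with the costs rounded up and $p=n^2$. Its message to receiver $i$ has at most $n\bar c_{x,i}+\ell b+1$ bits. We send this message with the code of Proposition~\ref{prop:coding}.

The parties hold the entanglement needed for all paths. In addition, the sender shares a uniformly random path with each receiver, independently for different receivers. Each receiver acts according to his own path. If all $k$ paths equal $x$, the sender runs the protocol for $x$, and otherwise she acts arbitrarily.

Let $\widetilde\cN$ be the overall channel. Keeping only the event that all paths equal $x$ and all messages are decoded correctly, we obtain
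\begin{align}
 \widetilde\cN\geq P^{-k}\,2^{-n'[e^*(\bar c_x)+k\delta]}\,\widetilde\cN_x
 \qquad\text{for every path }x.
 \label{eq:branch}
\end{align}

\emph{The fidelity.}
Let $\rho$ be any state on $R^{n'}$. By \eqref{eq:tree}, some path has $|\Tr[\rho\,O(w_x)]|\geq1/(Pa_x)$. Since $e^*\geq0$, inequality \eqref{eq:path-weight} bounds $Pa_x$ by $2^{n'(\Delta+5\delta)/2}$, so the error $2^{-n^2}$ in \eqref{eq:ports} is negligible. For all large $n$, uniformly in $\rho$,
\begin{align}
 F\big(\cN^{\otimes n'}(\psi^\rho),\widetilde\cN_x(\psi^\rho)\big)\geq\frac1{16\,n^{2k}P^2a_x^2}.
\end{align}
Combine this with \eqref{eq:branch} and \eqref{eq:path-weight}. The two occurrences of $e^*(\bar c_x)$ cancel, and
\begin{align}
 F_n\geq\frac1{16\,n^{2k}}\,2^{-n'[\Delta+(2k+5)\delta]}.
\end{align}
Letting $n\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

Theorems~\ref{thm:converse} and~\ref{thm:achievability} show that the limit in \eqref{eq:broadcast} exists and equals $\Delta$.

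\section{Conclusion and discussion}
\label{sec:conclusion}

With free entanglement and under the worst-case fidelity criterion, the strong converse exponent for converting one finite-dimensional quantum channel into another is given by the single-letter formula \eqref{eq:main} at every rate. This gives the sandwiched channel information of order $\alpha\in[1/2,1)$ an operational meaning for arbitrary channels. For broadcast channels with separate sender--receiver resources, the exponent is given by the regularized formula \eqref{eq:broadcast}.

The result also shows what becomes of the distinction between partial and global smoothing drawn in Ref.~\cite{BCRT}. For one receiver and a fixed input, \eqref{eq:nu-two} gives, with $\alpha=1/(1+s)$,
\begin{align}
 \nu_s\big(\rho_R\,\sigma^{s/2}v\big)
 =\inf_{\omega>0,\ \Tr\omega=1}
 \norm{\omega_R^{\frac{1-2\alpha}{2\alpha}}\,\rho_R^{1/2}\,\sigma^{\frac{1-\alpha}{2\alpha}}\big(\rho_R^{1/2}v\big)}_{2\alpha}.
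\end{align}
This is the club-sandwiched expression, and the choice $\omega=\rho$ gives the ordinary sandwiched one. The two can differ for a given source. The proof of Lemma~\ref{lem:sandwiched} shows that their infima over $\rho$ agree. Although simulation is governed by partial smoothing, the marginal constraint costs nothing extra at the worst input.

Three questions remain. We do not know a single-letter formula for two receivers that is valid at all rates. Our blocking argument loses a factor $2^{o(n)}$ and does not determine the prefactor of $F_n$. Finally, the exponent under the diamond distance is a separate problem, which our argument does not address.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Single-letter formulas}
\label{app:single-letter}

We prove that $\Ireg_t=\cI_t$ when $\sum_it_i\leq1$, and then evaluate $\cI_t$ for one receiver. Two special cases of the first statement are known. Additivity of the sandwiched channel information for $\alpha\in[1/2,1)$ is due to Li and Xu~\cite{LX}. For two receivers, trivial input, and $t_1=t_2\leq1/2$, the statement is Burri's additivity of the doubly minimized sandwiched mutual information~\cite{Burri}. The proofs below use neither result.

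\begin{lemma}[Joint concavity]
\label{lem:concavity}
Let $t$ be generic with $\sum_it_i\leq1$, and let $\xi\in RBE$. Then $\nu_t(\sigma^{t/2}\xi)^2$ is jointly concave in $(\sigma_1,\ldots,\sigma_k)$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_xp_x\sigma_x$ be a convex combination of tuples. We may assume $\nu_t(\sigma^{t/2}\xi)=1$. Write $\sigma^{t/2}\xi=\eta(t)$ as in \eqref{eq:normal-form}, and put $G_x(z):=\sigma_x^{z/2}\sigma^{-z/2}$. By Proposition~\ref{prop:duality}, there are admissible $u_x$ with $\langle u_x(t)|\sigma_x^{t/2}\xi\rangle=\nu_t(\sigma_x^{t/2}\xi)$. The vector
\begin{align}
 \Phi(z):=\Big(\sqrt{p_x}\,\langle u_x(\bar z)|G_x(z)\,\eta(z)\rangle\Big)_x
\end{align}
is an exponential polynomial, and we must show that $\norm{\Phi(t)}\leq1$.

We have $t=\sum_{j\geq1}\theta_j\one_{[j]}$ and $\sum_jj\theta_j=\sum_it_i\leq1$. Thus $t$ lies in the simplex with vertices $0$ and $\one_{[j]}/j$ for $j\in[k]$, and it suffices to bound $\Phi$ above these vertices. If $\re z=0$, then $G_x(z)$ is a product of local unitaries and $\nu_0(\eta(z))\leq1$. Lemma~\ref{lem:holder} gives $\norm{\Phi(z)}\leq1$.

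Let $\re z=s\one_{[j]}$ with $s=1/j$. Then $\eta(z)=\omega_0^{(1-s)/2}C\omega_j^{s/2}\eta'$, with $C$ a contraction on $X_j$ and $\norm{\eta'}\leq1$. As a matrix with row space $X_j$, the vector $C\omega_j^{s/2}\eta'$ has $2/(1+s)$-norm at most one. Its singular value decomposition lets us write it as $\mu^{s/2}\eta''$, where $\mu$ is a state on $B_{j+1}\cdots B_kE$ and $\norm{\eta''}\leq1$.

Let $G_x'$ be the part of $G_x(z)$ that acts on $B_1\cdots B_j$. It commutes with $\omega_0$ and $\mu$, and the remaining factors of $G_x(z)$ are local unitaries. By \eqref{eq:nu-basic} and \eqref{eq:nu-two},
\begin{align}
 \nu_{s\one_{[j]}}\big(G_x(z)\eta(z)\big)
 \leq\norm{\mu^{s/2}G_x'\eta''}_{2/(1+s)}\leq\norm{G_x'\eta''}.
\end{align}
Ando's theorem~\cite{Ando} states that $\sigma_1^{1/j}\otimes\cdots\otimes\sigma_j^{1/j}$ is jointly operator concave. It implies $\sum_xp_xG_x'^{\dagger}G_x'\leq I$. Lemma~\ref{lem:holder} now gives $\norm{\Phi(z)}^2\leq\sum_xp_x\norm{G_x'\eta''}^2\leq1$.
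\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:broadcast}]
By \eqref{eq:Lipschitz}, it suffices to treat generic $t$ with $\sum_it_i\leq1$. The function $\nu_t(\rho_R\,\sigma^{t/2}v)^2$ is continuous. It is convex in $\rho$ because $\nu_t$ is a norm, and concave in $\sigma$ by Lemma~\ref{lem:concavity}. Sion's theorem gives a state $\rho$ such that $\xi:=\rho_Rv$ satisfies
\begin{align}
 \sup_\sigma\nu_t(\sigma^{t/2}\xi)^2=2^{-\cI_t(\cN)}.
 \label{eq:saddle}
\end{align}
By continuity, the supremum is unchanged if singular states are allowed. Choosing the input $\rho^{\otimes n}$ in \eqref{eq:I-t} gives
\begin{align}
 2^{-\cI_t(\cN^{\otimes n})}\leq\sup_\sigma\nu_t\big(\sigma^{t/2}\xi^{\otimes n}\big)^2,
\end{align}
where $\sigma_i$ is now a state on $B_i^n$. The objective is concave and invariant under simultaneous permutations of the copies, so we may take every $\sigma_i$ permutation-invariant.

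Let $\tau_i$ be a random state on $B_i$ with Haar-random eigenbasis and spectrum $\lambda/n$, where $\lambda$ is a uniformly random Young diagram with $n$ boxes and at most $|B_i|$ rows. Take the $\tau_i$ independent. The operator $\Theta_i:=\mathbb E\,(\tau_i^{t_i/2})^{\otimes n}$ is a scalar on each isotypic block. On block $\lambda$, the highest-weight term of the character and (S3) show that this scalar is at least $2^{-nt_iH(\lambda/n)/2}/\poly(n)$. On the same block, (S3) gives $\sigma_i\leq\poly(n)\,2^{-nH(\lambda/n)}$. Hence $\sigma_i^{t_i/2}=C_i\Theta_i$ with $\norm{C_i}_\infty\leq\poly(n)$.

By \eqref{eq:nu-basic}, the triangle inequality, and \eqref{eq:saddle},
\begin{align}
 \nu_t\big(\sigma^{t/2}\xi^{\otimes n}\big)
 \leq\poly(n)\,\mathbb E\,\nu_t\big(\tau^{t/2}\xi\big)^n
 \leq\poly(n)\,2^{-n\cI_t(\cN)/2}.
\end{align}
Thus $\liminf_n\frac1n\cI_t(\cN^{\otimes n})\geq\cI_t(\cN)$. The sequence $\cI_t(\cN^{\otimes n})$ is subadditive by Lemma~\ref{lem:equalize}, so Fekete's lemma identifies this limit with $\Ireg_t(\cN)$. The reverse inequality holds by definition.
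\end{proof}

\begin{lemma}[One receiver]
\label{lem:sandwiched}
For $k=1$, $s\in(0,1]$, and $\alpha=1/(1+s)$, we have $\cI_s(\cN)=s\,\widetilde I_\alpha(\cN)$.
\end{lemma}

\begin{proof}
Read vectors as matrices with row space $RB$. From the definition of the sandwiched divergence,
\begin{align}
 f(\rho,\sigma):=\norm{\rho_R^{1/(2\alpha)}\sigma^{s/2}v}_{2\alpha}
 =2^{-\frac s2\widetilde D_\alpha(\cN(\psi^\rho)\|\rho\otimes\sigma)}.
\end{align}
We claim that $\inf_\rho\nu_s(\rho_R\,\sigma^{s/2}v)=\min_\rho f(\rho,\sigma)$ for every $\sigma$. The choice $g_R=\rho^{(1-s)/2}$ in \eqref{eq:nu-two} proves the inequality $\leq$.

For the other direction, let $\rho_R\,\sigma^{s/2}v=g_R\zeta'$. By polar decomposition we may take $g\geq0$. We may also take $g$ invertible, by passing to $g+\epsilon I$ and $(g+\epsilon I)^{-1}g\zeta'$ and letting $\epsilon\to0$. Then $\zeta'=a_R\,\sigma^{s/2}v$ with $a=g^{-1}\rho$. The operator $|a|$ equals $\norm{a}_{2\alpha}$ times the power $1/(2\alpha)$ of a state, so
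\begin{align}
 \norm{g}_{2/(1-s)}\norm{\zeta'}_{2\alpha}
 \geq\norm{g}_{2/(1-s)}\norm{a}_{2\alpha}\min_{\rho'}f(\rho',\sigma)
 \geq\min_{\rho'}f(\rho',\sigma).
\end{align}
The last step is H\"older's inequality, together with $\norm{ga}_1=\Tr\rho=1$. This proves the claim.

The function $f^{2\alpha}$ is continuous, concave in $\sigma$~\cite{FL}, and convex in $\rho$. The convexity is the theorem of Carlen and Lieb~\cite{CL} that $\rho\mapsto\Tr[(K^\dagger\rho^{p}K)^{1/p}]$ is convex for $1\leq p\leq2$, applied with $p=1/\alpha$. Sion's theorem therefore exchanges $\sup_\sigma$ and $\min_\rho$, and \eqref{eq:channel-information} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=1$, the condition $\sum_it_i\leq1$ always holds. Substitute Lemma~\ref{lem:sandwiched} into \eqref{eq:broadcast} and put $t=(1-\alpha)/\alpha$, so that $1/(1-t)=\alpha/(2\alpha-1)$. This gives \eqref{eq:main}. By Proposition~\ref{prop:information}, the bracket in \eqref{eq:main} is at most $I(\cN)-rI(\cM)$ and tends to this value as $\alpha\to1$. The positivity criterion follows.
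\end{proof}

\end{document}
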